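\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HS}{\mathsf{H}}
\newcommand{\KS}{\mathsf{K}}
\newcommand{\FE}{\mathcal{F}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Pas}{\text{\normalfont$\PP$-a.s.}}
\newcommand{\EC}[2]{\EE\bigl(#1\bigm|#2\bigr)}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\zer}{zer}
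\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Krasnosel'ski\u\i--Mann Iterations with\\
Critical Random Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study Krasnosel'ski\u\i--Mann iterations for Hilbertian
nonexpansive operators with a fixed point. The relaxations $\mu_n$
are random, nonnegative, and uniformly bounded. They may exceed $1$,
provided that $\mu_n(1-\mu_n)$ has nonnegative conditional mean. We
find the necessary and sufficient condition for almost sure weak
convergence to a fixed point for all such operators. It holds even
for i.i.d.\ relaxations with $\EE(\mu_n(1-\mu_n))=0$, unless they
are confined to $\{0,1\}$. In this critical case, the residual of
the error-free iteration is almost surely
$\mathrm{o}((\ln n)^p/n^{1/4})$ for all operators if and only if
$p>1/4$, whereas the sharp rate for affine operators is
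$\mathrm{o}((\ln\ln n/n)^{1/4})$. The examples which prove
sharpness are infinite-dimensional.
\end{abstract}

\noindent\textbf{Keywords.}
Almost supermartingale, integral test, Krasnosel'ski\u\i--Mann
iterations, Olivier's theorem, super relaxation.

\section{Introduction}

In 1972, Groetsch \cite{Groe72} identified the condition on the
relaxation parameters under which the Krasnosel'ski\u\i--Mann method
is still analyzed today. In a real Hilbert space $\HS$, his result
takes the following form; see \cite[Section~5.2]{Livre1}.

\begin{theorem}[Groetsch]
Let $T\colon\HS\to\HS$ be nonexpansive with $\Fix T\neq\varnothing$,
let $x_0\in\HS$, and let $(\mu_n)_{n\in\NN}$ be a sequence in
$[0,1]$ such that $\sum_{n\in\NN}\mu_n(1-\mu_n)=+\infty$. Iterate
\begin{equation}
\label{e:km}
(\forall n\in\NN)\quad x_{n+1}=x_n+\mu_n(Tx_n-x_n).
\end{equation}
Then $Tx_n-x_n\to0$ and $(x_n)_{n\in\NN}$ converges weakly to a
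point in $\Fix T$.
\end{theorem}

For independent random relaxations in $]0,1[$, Combettes and
Madariaga \cite{Oliv26} proved that
$\|Tx_{n+1}-x_{n+1}\|=\mathrm{o}(1/\sqrt{\theta_n})$ almost surely,
where $\theta_n=\sum_{k=0}^n\EE(\mu_k(1-\mu_k))\to+\infty$. Their
tool is a stochastic form of Olivier's theorem on decreasing
summable sequences. Here and below, $(\Omega,\FE,\PP)$ is a complete
probability space with a filtration $(\FE_n)_{n\in\NN}$, and $\HS$
is separable.

\begin{theorem}[{\cite[Theorem~1.4(i)]{Oliv26}}]
\label{t:ol}
Let $(a_n)_{n\in\NN}$ be an adapted sequence in $]0,+\infty[$ such
that $\vartheta_n=\sum_{k=0}^na_k\to+\infty$ \Pas\ Let
$(\xi_n)_{n\in\NN}$, $(\delta_n)_{n\in\NN}$, and
$(\varepsilon_n)_{n\in\NN}$ be adapted sequences in $[0,+\infty[$
such that, \Pas,
\[
\sum_{n\in\NN}(a_n\xi_n+\delta_n+\vartheta_n\varepsilon_n)<+\infty
\quad\text{and}\quad(\forall n\in\NN)\;\;
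\EC{\xi_{n+1}}{\FE_n}\leq(1+\delta_n)\xi_n+\varepsilon_n.
\]
Then $\xi_{n+1}=\mathrm{o}(1/\vartheta_n)$ \Pas
\end{theorem}

The same authors introduced \emph{super relaxations}
\cite{Moco26,Sadd25}. In the normalization of \eqref{e:km}, these
may exceed $1$ and are subject to $\EE(\mu_n(1-\mu_n))\geq0$.
Equality is allowed in their framework. However, the series which
controls the residuals carries the factor $\EE(\mu_n(1-\mu_n))$
\cite[Theorem~3.1]{Sadd25}, so it gives no information in that case,
and $\theta_n$ vanishes as well. We ask what the method does on this
boundary, for instance when the relaxations are drawn uniformly from
$[0,3/2]$. The deterministic boundary values $0$ and $1$ both fail
for a rotation. Nevertheless, we show that the fluctuations of
$\mu_n(1-\mu_n)$ force convergence, and we determine at what rate.

We are not aware of earlier results on this question. The
last-iterate bounds of \cite{Brav24,Cort26,Tami26} concern noise in
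the evaluation of $T$. Random stepsizes whose almost sure behavior
is better than their behavior in the mean are used in \cite{Alts24}
to accelerate gradient descent on separable strongly convex
functions.

Fix $b\in[2,+\infty[$. Our first result requires no independence.

\begin{theorem}
\label{t:1}
Let $T\colon\HS\to\HS$ be nonexpansive with $\Fix T\neq\varnothing$
and let $x_0\in L^2(\Omega,\FE_0,\PP;\HS)$. For every $n\in\NN$, let
$\mu_n$ be an $\FE_{n+1}$-measurable $[0,b]$-valued random variable,
let $e_n\in L^2(\Omega,\FE_{n+1},\PP;\HS)$, and set
\begin{gather}
x_{n+1}=x_n+\mu_n(Tx_n-x_n)+e_n,\qquad\nu_n=\mu_n(1-\mu_n),\\
\alpha_n=\EC{\nu_n}{\FE_n},\qquad
\sigma_n=\EC{\nu_n^2}{\FE_n},\qquad
\eta_n=\sqrt{\EC{\|e_n\|^2}{\FE_n}}.
\end{gather}
Suppose that, \Pas, $(\forall n\in\NN)$ $\alpha_n\geq0$ and
$\sum_{n\in\NN}\eta_n<+\infty$. Then the following hold:
\begin{enumerate}
\item
\label{t:1i}
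$\sum_{n\in\NN}\bigl(\alpha_n\|Tx_n-x_n\|^2
+\sigma_n\|Tx_n-x_n\|^4\bigr)<+\infty$ \Pas
\item
\label{t:1ii}
Suppose that $\sum_{n\in\NN}(\alpha_n+\sigma_n)=+\infty$ \Pas\ Then
$Tx_n-x_n\to0$ \Pas\ and $(x_n)_{n\in\NN}$ converges weakly \Pas\ to
a $(\Fix T)$-valued random variable.
\item
\label{t:1iii}
Let $(\lambda_n)_{n\in\NN}$ be an adapted sequence in $[0,+\infty[$
and set $\theta_n=\sum_{k=0}^n(\alpha_k+\lambda_k\sigma_k)$. Suppose
that, \Pas, $\theta_n\to+\infty$ and
$\sum_{n\in\NN}(\lambda_n^2\sigma_n+\sqrt{\theta_n}\,\eta_n)
<+\infty$. Then
$\|Tx_{n+1}-x_{n+1}\|=\mathrm{o}(1/\sqrt{\theta_n})$ \Pas
\item
\label{t:1iv}
Suppose that $T$ is the rotation by $\pi/2$ in $\RR^2$, that $x_0$
is a nonzero vector, and that the errors vanish. Then
$\inf_{n\in\NN}\|x_n\|>0$ and $\inf_{n\in\NN}\|Tx_n-x_n\|>0$ \Pas\
on the event $[\sum_{n\in\NN}(\alpha_n+\sigma_n)<+\infty]$.
\end{enumerate}
\end{theorem}

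We call a $[0,b]$-valued random variable $\mu$ \emph{critical} if
\begin{equation}
\EE\bigl(\mu(1-\mu)\bigr)=0\quad\text{and}\quad
\PP\bigl(\mu\in\{0,1\}\bigr)<1.
\end{equation}
Our second result shows that Theorem~\ref{t:1}\ref{t:1iii} is sharp
for every critical law, and that affine operators do not give the
worst case.

\begin{theorem}
\label{t:2}
Let $(\mu_n)_{n\in\NN}$ be independent copies of a critical random
variable and consider \eqref{e:km} with $x_0\in\HS$. Let
$\Phi\colon[1,+\infty[\,\to\,]0,+\infty[$ be unbounded, of class
$C^1$, and such that $(\forall t\geq1)$
$0\leq t\Phi'(t)\leq\Phi(t)/2$. Set
\begin{equation}
I(\Phi)=\int_1^{+\infty}\frac{\Phi(t)^2}{t^2}\,dt.
\end{equation}
Then the following hold:
\begin{enumerate}
\item
\label{t:2i}
Suppose that $I(\Phi)<+\infty$ and that $T$ is nonexpansive with
$\Fix T\neq\varnothing$. Then $\Phi(n)\|Tx_n-x_n\|^2\to0$ \Pas
\item
\label{t:2ii}
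Suppose that $I(\Phi)=+\infty$ and $\dim\HS=+\infty$. Then there
exist a nonexpansive operator $T$ with $T0=0$ and a point $x_0$ such
that $\varlimsup\Phi(n)\|Tx_n-x_n\|^2=+\infty$ \Pas
\item
\label{t:2iii}
Suppose that $T$ is affine and nonexpansive with
$\Fix T\neq\varnothing$. Then
$\|Tx_n-x_n\|=\mathrm{o}((\ln\ln n/n)^{1/4})$ \Pas
\item
\label{t:2iv}
Suppose that $\dim\HS=+\infty$ and let $0<\epsilon_n\to0$. Then
there exist a linear isometry $T$ and a point $x_0$ such that
$\varlimsup\epsilon_n^{-1}\sqrt{n/\ln\ln n}\,\|Tx_n-x_n\|^2=+\infty$
\Pas
\end{enumerate}
\end{theorem}

Given $p>0$, the choice $\Phi(t)=\sqrt{t}/(\ln(e^{4p}+t))^{2p}$
shows that, in infinite dimension,
\begin{equation}
\label{e:rate}
\|Tx_n-x_n\|=\mathrm{o}\biggl(\frac{(\ln n)^p}{n^{1/4}}\biggr)\;\;
\Pas
\end{equation}
holds for every nonexpansive $T$ with a fixed point and every $x_0$
if and only if $p>1/4$.

Theorem~\ref{t:1} is proved in Section~\ref{sec:2} and
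Theorem~\ref{t:2} in Section~\ref{sec:3}. Section~\ref{sec:4} treats
the proximal point algorithm.

\section{Proof of Theorem~\ref{t:1} and special cases}
\label{sec:2}

\subsection{Preliminary results}

Let $T\colon\HS\to\HS$ be nonexpansive, set $G=\Id-T$, and define a
quadratic form on $\HS\times\HS$ by
$q(x,u)=2\scal{x}{u}-\|u\|^2=\|x\|^2-\|x-u\|^2$. Then $G$ is
$2$-Lipschitzian and, for all $x$, $y$, and $u$ in $\HS$ and all
$r\in\RR$,
\begin{equation}
\label{e:q}
q(x-y,Gx-Gy)\geq0\quad\text{and}\quad
\|x-ru\|^2=\|x\|^2-r\,q(x,u)-r(1-r)\|u\|^2.
\end{equation}

\begin{lemma}[Robbins--Siegmund \cite{Robb71}]
\label{l:rs}
Let $(\beta_n)_{n\in\NN}$, $(\chi_n)_{n\in\NN}$, and
$(\tau_n)_{n\in\NN}$ be adapted sequences in $[0,+\infty[$ such
that, \Pas, $\sum_{n\in\NN}\tau_n<+\infty$ and $(\forall n\in\NN)$
$\EC{\beta_{n+1}}{\FE_n}+\chi_n\leq\beta_n+\tau_n$. Then, \Pas,
$(\beta_n)_{n\in\NN}$ converges and $\sum_{n\in\NN}\chi_n<+\infty$.
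\end{lemma}

The fluctuations become visible if one follows the distance to a
fixed point instead of its square. This reflects the fact that a
nonnegative martingale has finite quadratic variation \cite{Aust66}.

\begin{lemma}
\label{l:d}
We have
\begin{equation}
\label{e:sqrt}
\bigl(\forall y\in[-4b(b-1),1]\bigr)\quad
\sqrt{1-y}\leq1-\frac{y}{2}-\frac{y^2}{8b^2}.
\end{equation}
Moreover, if $z\in\Fix T$, $x\in\HS\smallsetminus\{z\}$,
$r\in[0,b]$, and $\nu=r(1-r)$, then
\begin{equation}
\label{e:d}
\|x-rGx-z\|+\frac{\nu\|Gx\|^2}{2\|x-z\|}
+\frac{\nu^2\|Gx\|^4}{8b^2\|x-z\|^3}\leq\|x-z\|.
\end{equation}
\end{lemma}
\begin{proof}
Since $1-y/2-\sqrt{1-y}=y^2/(2(1+\sqrt{1-y})^2)$ and
$\sqrt{1-y}\leq2b-1$, we get \eqref{e:sqrt}. By \eqref{e:q},
$\|x-rGx-z\|^2\leq(1-y)\|x-z\|^2$ with $y=\nu\|Gx\|^2/\|x-z\|^2$. As
$\|Gx\|\leq2\|x-z\|$, \eqref{e:sqrt} applies and yields \eqref{e:d}.
\end{proof}

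The argument of \cite{Oliv26} rests on the squared residual being an
almost supermartingale. Beyond $[0,1]$, it can increase in the mean
even without errors.

\begin{example}
Take $\HS=\RR$, $T\colon x\mapsto|x|-1$, and $x_0=1$. Let $\mu_0$
equal $1/2$ with probability $24/25$ and $3$ with probability
$1/25$. Then $\mu_0$ is critical, $|Gx_0|^2=1$, and
$\EE|Gx_1|^2=33/25$.
\end{example}

We therefore replace the squared residual by an equivalent function.
Set
\begin{gather}
\mathcal{E}=\bigl\{(z,u,\varepsilon)\in\HS\times\HS\times\RR\bigm|
(\forall y\in\HS)\;\;q(z-y,u-Gy)\geq-\varepsilon\bigr\},\\
\label{e:V}
V\colon x\mapsto\inf_{(z,u,\varepsilon)\in\mathcal{E}}
\bigl(b^3\|u\|^2+b^2\varepsilon+(b-1)\|x-z\|^2\bigr).
\end{gather}
Up to a linear change of variables, $\mathcal{E}$ describes the
enlargements of the maximally monotone operator whose reflected
resolvent is $T$, and \eqref{e:tr} below is the transportation
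formula of \cite{Bura99}.

\begin{lemma}
\label{l:V}
Let $x\in\HS$. Then the following hold:
\begin{enumerate}
\item
\label{l:Vi}
$\|Gx\|^2/5\leq V(x)\leq b^3\|Gx\|^2$.
\item
\label{l:Vii}
$\sqrt{V}$ is $\sqrt{b}$-Lipschitzian.
\item
\label{l:Viii}
Let $\mu$ be a $[0,b]$-valued random variable such that
$\EE(\mu(1-\mu))\geq0$. Then $\EE V(x-\mu Gx)\leq V(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(z,u,\varepsilon)\in\mathcal{E}$ and let $W$ be the
corresponding value of the expression minimized in \eqref{e:V}. The
choice $y=z$ gives $\varepsilon\geq\|u-Gz\|^2$.

\ref{l:Vi}: We have $\|Gx\|\leq\|u\|+\sqrt{\varepsilon}+2\|x-z\|$.
By Cauchy--Schwarz,
$\|Gx\|^2\leq(b^{-3}+b^{-2}+4/(b-1))W\leq5W$. The upper bound
follows from $(x,Gx,0)\in\mathcal{E}$.

\ref{l:Vii}: Each function $x\mapsto\sqrt{W}$ is
$\sqrt{b}$-Lipschitzian, hence so is their infimum.

\ref{l:Viii}: The idea is to slide $(z,u)$ along the chord which
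joins it to the point of the graph of $G$ reached by the longest
admissible step. Set
\[
\overline{z}=z-bu,\quad v=u-G\overline{z},\quad\text{and}\quad
Q=q(z-\overline{z},u-G\overline{z})=2b\scal{u}{v}-\|v\|^2.
\]
Then $Q\geq-\varepsilon$. Now let $r\in[0,b]$ and set $s=r/b$,
$\nu=r(1-r)$, and
\[
z_r=z-ru,\quad u_r=u-sv,\quad
\varepsilon_r=(1-s)\varepsilon+s(1-s)Q.
\]
Since $(z_r,u_r)=(1-s)(z,u)+s(\overline{z},G\overline{z})$ and $q$
is quadratic, every $y\in\HS$ satisfies
\begin{align}
\label{e:tr}
q(z_r-y,u_r-Gy)
&=(1-s)\,q(z-y,u-Gy)+s\,q(\overline{z}-y,G\overline{z}-Gy)
-s(1-s)Q\nonumber\\
&\geq-\varepsilon_r.
\end{align}
Thus, $(z_r,u_r,\varepsilon_r)\in\mathcal{E}$. Using \eqref{e:q} and
$q(x-z,Gx-u)\geq-\varepsilon$ in the last line, we compute
\begin{align*}
b^3\|u_r\|^2&=b^3\|u\|^2-brQ-b\nu\|v\|^2,\\
b^2\varepsilon_r&=b^2\varepsilon-br\varepsilon+r(b-r)Q,\\
(b-1)\|x-rGx-z_r\|^2&\leq(b-1)\bigl(\|x-z\|^2+r\varepsilon
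-\nu\|Gx-u\|^2\bigr).
\end{align*}
We add these relations and note that
$-r\varepsilon-r^2Q\leq-\nu\varepsilon$. This gives
\begin{equation}
V(x-rGx)\leq W-r(1-r)\bigl(b\|v\|^2+\varepsilon
+(b-1)\|Gx-u\|^2\bigr).
\end{equation}
The last factor is nonnegative and does not depend on $r$. Hence
$\EE V(x-\mu Gx)\leq W$, and it remains to take the infimum over
$\mathcal{E}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:1}}

\begin{proof}
\ref{t:1i}: Let $z\in\Fix T$. By Lemma~\ref{l:d}, for every
$n\in\NN$,
\[
\EC{\|x_{n+1}-z\|}{\FE_n}+\frac{\alpha_n\|Gx_n\|^2}{2\|x_n-z\|}
+\frac{\sigma_n\|Gx_n\|^4}{8b^2\|x_n-z\|^3}
\leq\|x_n-z\|+\eta_n\;\;\Pas,
\]
where the fractions are read as $0$ if $x_n=z$. By Lemma~\ref{l:rs},
\Pas, both fractions are summable and $(\|x_n-z\|)_{n\in\NN}$
converges. In particular, the denominators are bounded \Pas, which
proves the claim.

\ref{t:1ii}: Set $\xi_n=V(x_n)$. Lemma~\ref{l:V}\ref{l:Viii},
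applied to the conditional law of $\mu_n$ given $\FE_n$, yields
$\EC{V(x_n-\mu_nGx_n)}{\FE_n}\leq\xi_n$ \Pas\ Hence, by
Lemma~\ref{l:V}\ref{l:Vii} and the conditional Jensen and Minkowski
inequalities,
\begin{equation}
\label{e:xi}
\EC{\sqrt{\xi_{n+1}}}{\FE_n}\leq\sqrt{\EC{\xi_{n+1}}{\FE_n}}
\leq\sqrt{\xi_n}+\sqrt{b}\,\eta_n\;\;\Pas
\end{equation}
So $(\xi_n)_{n\in\NN}$ converges \Pas\ by Lemma~\ref{l:rs}.
Moreover, \ref{t:1i} and Lemma~\ref{l:V}\ref{l:Vi} give
\begin{equation}
\label{e:sum}
\sum_{n\in\NN}(\alpha_n\xi_n+\sigma_n\xi_n^2)<+\infty\;\;\Pas
\end{equation}
Since $\sum_{n\in\NN}(\alpha_n+\sigma_n)=+\infty$, the limit is $0$,
and thus $Gx_n\to0$ \Pas\ Outside a single null set,
$(\|x_n-z\|)_{n\in\NN}$ converges for every $z$ in a countable dense
subset of $\Fix T$, and therefore for every $z\in\Fix T$. The
demiclosedness principle and Opial's lemma
\cite[Corollary~4.28 and Lemma~2.47]{Livre1} now give weak
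convergence to a fixed point. The limit is weakly measurable, hence
measurable since $\HS$ is separable.

\ref{t:1iii}: The facts established up to \eqref{e:sum} do not use
the hypothesis of \ref{t:1ii}. Set
\[
a_n=\alpha_n+\lambda_n\sigma_n+2^{-n},\quad
\vartheta_n=\sum_{k=0}^na_k,\quad
\delta_n=\sqrt{\vartheta_n}\,\eta_n,\quad
\varepsilon_n=\frac{b(\delta_n+\delta_n^2)}{\vartheta_n}.
\]
Then $\theta_n\leq\vartheta_n\leq\theta_n+2$, so
$\sum_{n\in\NN}(\delta_n+\vartheta_n\varepsilon_n)<+\infty$ \Pas\
Since $2\lambda_n\xi_n\leq\lambda_n^2+\xi_n^2$ and
$(\xi_n)_{n\in\NN}$ is bounded \Pas, \eqref{e:sum} gives
$\sum_{n\in\NN}a_n\xi_n<+\infty$ \Pas\ Finally,
$2\sqrt{b\xi_n}\,\eta_n\leq\delta_n\xi_n+b\delta_n/\vartheta_n$, so
squaring \eqref{e:xi} yields
$\EC{\xi_{n+1}}{\FE_n}\leq(1+\delta_n)\xi_n+\varepsilon_n$ \Pas\ We
conclude with Theorem~\ref{t:ol} and Lemma~\ref{l:V}\ref{l:Vi}.

\ref{t:1iv}: Here $\|Gx_n\|^2=2\|x_n\|^2$ and
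$\|x_{n+1}\|^2=(1-2\nu_n)\|x_n\|^2$, with $1-2\nu_n\geq1/2$. The
martingale differences $\nu_n-\alpha_n$ and $\nu_n^2-\sigma_n$ have
conditional variances at most $b^4\sigma_n$. A square integrable
martingale converges \Pas\ where the sum of its conditional
variances is finite. Hence $\sum_{n\in\NN}\nu_n$ and
$\sum_{n\in\NN}\nu_n^2$ converge \Pas\ on the event in question, and
$\prod_{n\in\NN}(1-2\nu_n)$ converges there to a strictly positive
limit.
\end{proof}

\subsection{Special cases}

With $\lambda_n\equiv0$ and $e_n\equiv0$,
Theorem~\ref{t:1}\ref{t:1iii} extends the rate of \cite{Oliv26} to
bounded super relaxations. Our conditions on the errors differ from
those of \cite{Oliv26} and do not subsume them. For identically
distributed relaxations, we obtain the exact range of convergence.

\begin{corollary}
\label{c:1}
Suppose that $\dim\HS\geq2$ and let $(\mu_n)_{n\in\NN}$ be
independent copies of a $[0,b]$-valued random variable $\mu$. Then
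the following are equivalent:
\begin{enumerate}
\item
\label{c:1i}
For every nonexpansive $T$ with $\Fix T\neq\varnothing$ and every
$x_0\in\HS$, the sequence \eqref{e:km} converges weakly \Pas\ to a
$(\Fix T)$-valued random variable.
\item
\label{c:1ii}
$\EE(\mu(1-\mu))\geq0$ and $\PP(\mu\in\{0,1\})<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{t:1}\ref{t:1ii} gives
\ref{c:1ii}$\Rightarrow$\ref{c:1i}. Conversely, let $T$ rotate a
plane by the angle $\varphi$ and fix its orthogonal complement, and
let $x_0\neq0$ lie in that plane. Then
\begin{equation}
\label{e:rot}
\|x_{n+1}\|^2=(1-s\nu_n)\|x_n\|^2\quad\text{and}\quad
\|Gx_n\|^2=s\|x_n\|^2,\quad\text{where}\quad s=|1-e^{i\varphi}|^2.
\end{equation}
If $\mu\in\{0,1\}$ \Pas, then $(\|x_n\|)_{n\in\NN}$ is constant. If
$\EE\nu_0<0$, then $\EE\ln(1-s\nu_0)>0$ for small $s>0$, and
$\|x_n\|\to+\infty$ \Pas\ by the law of large numbers.
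\end{proof}

\section{Proof of Theorem~\ref{t:2}}
\label{sec:3}

\subsection{Notation and a preliminary result}

In this section, $\mu$ is critical, $\FE_n$ is generated by
$(\mu_k)_{k<n}$, $m=\EE\mu=\EE\mu^2\in\,]0,1[$, and
$\sigma=\EE(\mu^2(1-\mu)^2)>0$. The letters $c$ and $C$ denote
strictly positive constants which may change from line to line and
depend only on $b$ and on the law of $\mu$. For vectors $x$ and $y$
in any Hilbert space, criticality gives
\begin{equation}
\label{e:orth}
\EE\|(1-\mu)x+\mu y\|^2=(1-m)\|x\|^2+m\|y\|^2.
\end{equation}

The next lemma produces an operator whose random iterates follow a
prescribed curve. Building an operator from a slowly moving orbit by
Lipschitz extension is an idea from \cite{Gene75}.

\begin{lemma}
\label{l:real}
Let $\KS$ be a separable real Hilbert space, let $N<N'$, let
$p\colon[N,+\infty[\,\to\KS$ be of class $C^2$, and let
$f\colon[N,N']\to\KS$. Suppose that, for all $s$ and $t$ in
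$[N,N']$,
\begin{equation}
\label{e:hyp}
\begin{cases}
\EE\|p(t+\mu)-p(s+\mu)\|^2+m\|f(t)-f(s)\|^2\leq\|p(t)-p(s)\|^2\\
\EE\|p(t+\mu)\|^2+m\|f(t)\|^2\leq\|p(t)\|^2.
\end{cases}
\end{equation}
Then there exists a nonexpansive map
$\KS\to\KS\oplus\KS\colon x\mapsto(Rx,Fx)$ which vanishes at $0$ and
satisfies, for every $x\in\KS$ and every $t\in[N,N']$,
\begin{equation}
\label{e:real}
\EE\|(1-\mu)x+\mu Rx-p(t+\mu)\|^2+m\|Fx-f(t)\|^2
\leq\|x-p(t)\|^2+C\max_{[t,t+b]}\|p''\|^2.
\end{equation}
\end{lemma}
\begin{proof}
For $h\in C^2([0,b];\KS)$, set
\[
Ah=\frac{h(0)-\EE((1-\mu)h(\mu))}{m}\quad\text{and}\quad
Bh=\frac{\EE(\mu h(\mu))}{m}.
\]
Expanding the squares with \eqref{e:orth} shows that there is a
number $\kappa(h)$ such that, for all $x$ and $y$ in $\KS$,
\begin{equation}
\label{e:id}
\EE\|(1-\mu)x+\mu y-h(\mu)\|^2-\|x-h(0)\|^2
=m\|y-Bh\|^2-m\|x-Ah\|^2+\kappa(h).
\end{equation}
Set $g(r)=h(r)-h(0)-rh'(0)$. Then $Ah=h(0)+Ag$ and
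$Bh=h(0)+h'(0)+Bg$. Thus, the choice $(x,y)=(h(0),h(0)+h'(0))$ gives
\[
\kappa(h)=\EE\|g(\mu)\|^2-m\|Bg\|^2+m\|Ag\|^2.
\]
Since $\EE\mu^2=m$, Cauchy--Schwarz yields
$m\|Bg\|^2\leq\EE\|g(\mu)\|^2$. Together with Taylor's formula, this
shows that $0\leq\kappa(h)\leq C\max\|h''\|^2$. The choice $x=y=0$
in \eqref{e:id} then gives
\begin{equation}
\label{e:AB}
m\|Ah\|^2-m\|Bh\|^2\geq\|h(0)\|^2-\EE\|h(\mu)\|^2.
\end{equation}
Write $p_t=p(t+\cdot)$ and apply \eqref{e:AB} to $p_t-p_s$ and to
$p_t$. In view of \eqref{e:hyp}, the assignments $0\mapsto(0,0)$ and
$Ap_t\mapsto(Bp_t,f(t))$, for $t\in[N,N']$, define a nonexpansive
map on a subset of $\KS$. By the Kirszbraun--Valentine theorem
\cite{Vale45}, it has a nonexpansive extension $(R,F)$ to $\KS$. In
particular,
$\|Rx-Bp_t\|^2+\|Fx-f(t)\|^2\leq\|x-Ap_t\|^2$. Now \eqref{e:real}
follows from \eqref{e:id} with $h=p_t$ and $y=Rx$.
\end{proof}

\subsection{Nonexpansive operators}

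The counterexample has two components. The first is a bump which
travels ever more slowly. Its deceleration leaves enough room in the
nonexpansiveness inequality to emit a weak but rapidly varying
signal. The second is a shift register which stores this signal, and
in which the random relaxations eventually amplify it.

\begin{proposition}
\label{p:1}
Let $\Phi$ be as in Theorem~\ref{t:2}, with $\Phi(1)=1$ and
$I(\Phi)=+\infty$, and let $\delta\in\,]0,1[$. Then there exist an
infinite-dimensional separable real Hilbert space, a nonexpansive
operator $T$ on it with $T0=0$, and a unit vector $x_0$ such that
\eqref{e:km} satisfies
\begin{equation}
\PP\Bigl(\sup_{n\geq1}\Phi(n)\|Tx_n-x_n\|^2\geq c/\delta\Bigr)
\geq1-C\delta^2.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: Parameters.}
Note that $1\leq\Phi(t)\leq\sqrt{t}$. Set $L=\delta^{-11}$ and fix
an integer $N\geq\max\{b,4L^2\}$ such that $\Phi(N)\geq L$. For
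$t\geq N$, define
\[
\omega(t)=\frac1L\sqrt{\frac{\Phi(t)}{t}},\quad
\gamma(t)=\sqrt{\frac{L}{\Phi(t)}},\quad
a(t)=\frac{\Phi(t)^2}{L^3t^2},\quad
\rho(t)=\exp\Bigl(-\int_N^ta\Bigr).
\]
These four functions are nonincreasing, and
\begin{gather}
\label{e:p1}
a\gamma^2=\frac{\omega^2}{t},\qquad\omega^4=\frac{a}{L},\qquad
a\leq\frac{1}{L^3t},\qquad\frac2t\leq\omega\leq\gamma\leq1,\\
\label{e:p2}
\frac14\leq-\frac{t\omega'}{\omega}\leq\frac12,\qquad
0\leq-\frac{t\gamma'}{\gamma}\leq\frac14,\qquad
1\leq-\frac{ta'}{a}\leq2.
\end{gather}
Since $I(\Phi)=+\infty$, there exists $N'$ such that
$\int_N^{N'}a=1$. Then $\int_N^{N'+b}a\leq2$, so $\rho\geq e^{-2}$
on $[N,N'+b]$.

\emph{Step 2: The curves.}
Let $\KS=L^2(\RR)$. Fix once and for all an even $C^\infty$ function
$\psi\geq0$ of norm $1$, supported in $[-1/2,1/2]$ and nonincreasing
on $[0,+\infty[$. Set $\Psi(y)=\psi(\cdot-y)$ and
$\Gamma(y)=\scal{\Psi(y)}{\Psi(0)}$. Then $\Gamma=\psi*\psi$ is
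smooth, even, and nonincreasing on $[0,+\infty[$. It vanishes on
$[1,+\infty[$, and $\Gamma''(0)=-\|\psi'\|^2<0$. Hence, for some
$y_*\in\,]0,1[$,
\begin{equation}
\label{e:Ga}
-\Gamma'(y)\geq cy\;\text{ on }[0,y_*]\quad\text{and}\quad
1-\Gamma(y)\geq c\;\text{ on }[y_*,+\infty[.
\end{equation}
With a constant $c_0\in\,]0,1]$ to be chosen, define for $t\geq N$
\[
p(t)=\rho(t)\,\Psi\Bigl(\int_N^t\omega\Bigr)\quad\text{and}\quad
f(t)=c_0\sqrt{a(t)}\,\Psi\Bigl(\int_N^t\gamma\Bigr).
\]
By \eqref{e:p1}--\eqref{e:p2}, each of $|\rho''|$, $|\rho'|\omega$,
and $|\omega'|$ is at most $\omega^2$, and
$|(\sqrt a)'|\leq\sqrt a\,\gamma$. Therefore
\begin{equation}
\label{e:der}
\|p''\|^2\leq C\omega^4=Ca/L\quad\text{and}\quad
\|f'\|^2\leq Cc_0^2a\gamma^2=Cc_0^2\omega^2/t.
\end{equation}
Let $N\leq s\leq t\leq N'+b$ and set
\[
\Delta(s,t)=\min\bigl\{a(s),(t-s)^2\omega(s)^2/s\bigr\},\quad
D(s,t)=\|p(t)-p(s)\|^2,\quad y=\int_s^t\omega.
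\]
Then $\|f(t)-f(s)\|^2\leq Cc_0^2\Delta(s,t)$. Since
$D(s,t)=\rho(s)^2+\rho(t)^2-2\rho(s)\rho(t)\Gamma(y)$,
\begin{multline*}
-\tfrac12(\partial_s+\partial_t)D(s,t)
=\bigl(a(s)\rho(s)-a(t)\rho(t)\bigr)\bigl(\rho(s)-\rho(t)\bigr)\\
+\rho(s)\rho(t)\bigl(a(s)+a(t)\bigr)\bigl(1-\Gamma(y)\bigr)
+\rho(s)\rho(t)\bigl(-\Gamma'(y)\bigr)
\bigl(\omega(s)-\omega(t)\bigr).
\end{multline*}
All three terms are nonnegative. If $y\geq y_*$, the second is at
least $c\,a(s)$ by \eqref{e:Ga}. If $y<y_*$, then $t\leq2s$, because
$s\omega(2s)\geq1$. In this case,
\[
\omega(t)\geq\frac{\omega(s)}{\sqrt2},\quad
y\geq(t-s)\omega(t),\quad\text{and}\quad
\omega(s)-\omega(t)\geq\frac{(t-s)\omega(t)}{4t},
\]
so the third term is at least $c(t-s)^2\omega(s)^2/s$. In both
cases, $-(\partial_s+\partial_t)D\geq c\Delta$. By \eqref{e:p2},
$\Delta(s+r,t+r)\geq\Delta(s,t)/4$ for $r\in[0,b]$. Integrating over
$r\in[0,\mu]$ gives, when $t\leq N'$,
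\[
D(s,t)-\EE D(s+\mu,t+\mu)\geq c\,\Delta(s,t).
\]
Likewise, $(\rho^2)'=-2a\rho^2$ gives
$\|p(t)\|^2-\EE\|p(t+\mu)\|^2\geq c\,a(t)$. We can therefore fix
$c_0$, independently of $\delta$, so that \eqref{e:hyp} holds.

\emph{Step 3: The operator.}
Take $(R,F)$ from Lemma~\ref{l:real}. On
$\KS\oplus\ell^2(\NN;\KS)$, define
\[
T\bigl(y,(w^0,w^1,\ldots)\bigr)=\bigl(Ry,(Fy,w^0,w^1,\ldots)\bigr)
\quad\text{and}\quad x_0=(p(N),0).
\]
Then $T$ is nonexpansive, $T0=0$, and $\|x_0\|=1$. Write
$x_n=(y_n,w_n)$ and $t_n=N+\sum_{k<n}\mu_k$. We compare $w_n$ with
the register fed by the ideal signal, namely
\[
v_0=0\quad\text{and}\quad
v_{n+1}=(1-\mu_n)v_n+\mu_n\bigl(f(t_n),v_n^0,v_n^1,\ldots\bigr).
\]
Introduce the \Pas\ finite stopping times
\[
\tau'=\min\{n\mid t_n>N'\}\quad\text{and}\quad
\tau=\min\bigl\{n\bigm|n=\tau'\text{ or }\|v_n\|\geq\delta\bigr\}.
\]
We have
$\int_{t_n}^{t_{n+1}}a\leq\mu_na(t_n)\leq4\int_{t_n}^{t_{n+1}}a$.
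Since $\mu_n\leq b$ and $\mu_n$ is independent of $\FE_n$, this
gives
\begin{equation}
\label{e:riem}
\sum_{n<\tau'}a(t_n)\geq\frac1b\;\;\Pas\quad\text{and}\quad
\EE\sum_{n<\tau'}a(t_n)\leq\frac8m.
\end{equation}
Set $Z_n=\|y_n-p(t_n)\|^2+\|w_n-v_n\|^2$. Then $Z_0=0$. On
$[n<\tau']$, \eqref{e:orth}, \eqref{e:real}, and \eqref{e:der} yield
$\EC{Z_{n+1}}{\FE_n}\leq Z_n+Ca(t_n)/L$. By optional stopping,
Fatou's lemma, and \eqref{e:riem},
\begin{equation}
\label{e:b1}
\EE\|w_\tau-v_\tau\|^2\leq C/L\leq C\delta^4.
\end{equation}

\emph{Step 4: The register reaches the level $\delta$, and does so
late.}
By \eqref{e:orth},
$\EC{\|v_{n+1}\|^2}{\FE_n}=\|v_n\|^2+mc_0^2a(t_n)$. Since
$\|f\|\leq\delta$, we have $\|v_n\|\leq3b\delta$ for $n\leq\tau$.
Optional stopping and \eqref{e:riem} therefore give
\[
9b^2\delta^2\geq\EE\|v_\tau\|^2=mc_0^2\,\EE\sum_{n<\tau}a(t_n)
\geq\frac{mc_0^2}{b}\,\PP(\tau=\tau').
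\]
Similarly, $\delta^2\,\PP(\tau<\tau',\,\tau\leq N)
\leq\EE\|v_{\min\{\tau,N\}}\|^2\leq Na(N)\leq L^{-3}$. Hence
\begin{equation}
\label{e:b2}
\PP\bigl(\tau>N\text{ and }\|v_\tau\|\geq\delta\bigr)
\geq1-C\delta^2.
\end{equation}

\emph{Step 5: Little of the register lies at low frequencies.}
For an integer $\ell\geq1$, let $\Lambda_\ell$ be the moving average
$(\Lambda_\ell w)^j=\ell^{-1}\sum_{k<\ell}w^{j+k}$. The sequence
$\ell_n=\lceil\delta^{-4}/\gamma(t_n)\rceil$ is adapted and
nondecreasing. We claim that
\begin{equation}
\label{e:b3}
\EE\|\Lambda_{\ell_\tau}v_\tau\|^2\leq C\delta^4.
\end{equation}
Working in the complexification of $\KS$, set, for
$\varphi\in[-\pi,\pi]$,
\[
\widehat v_n(\varphi)=\sum_{j\in\NN}e^{ij\varphi}v_n^j,\quad
\zeta_n(\varphi)=1-\mu_n+\mu_ne^{i\varphi},\quad
\chi_\ell(\varphi)=\min\Bigl\{1,\frac{\pi^2}{\ell^2\varphi^2}\Bigr\},
\]
and let $Y_n=\int_{-\pi}^\pi\chi_{\ell_n}\|\widehat v_n\|^2$. We
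have $|\ell^{-1}\sum_{k<\ell}e^{-ik\varphi}|^2\leq
\chi_\ell(\varphi)$ and $\int_{-\pi}^\pi\chi_\ell\leq4\pi/\ell$. By
Parseval's identity, $\|\Lambda_{\ell_n}v_n\|^2\leq Y_n$. Further,
\[
\widehat v_{n+1}=\zeta_n\widehat v_n+\mu_nf(t_n),\quad
\EE|\zeta_n|^2=1,\quad|\EE(\mu_n\zeta_n)|=m,\quad
\chi_{\ell_{n+1}}\leq\chi_{\ell_n}.
\]
Consequently,
\begin{equation}
\label{e:Y}
\EC{Y_{n+1}}{\FE_n}\leq Y_n+\int_{-\pi}^\pi\chi_{\ell_n}
\bigl(a(t_n)+2|\scal{\widehat v_n}{f(t_n)}|\bigr).
\end{equation}
Now $\widehat v_n=\sum_{k<n}\mu_k\Pi_{k,n}f(t_k)$, where
$\Pi_{k,n}=\prod_{k<j<n}\zeta_j$. By \eqref{e:p1}--\eqref{e:p2},
$2/\gamma(t)\leq t$ and $\gamma(2t)\geq\gamma(t)/2$, so
$\int_t^{t+2/\gamma(t)}\gamma\geq1$. For $k<n$, the vectors $f(t_k)$
and $f(t_n)$ are thus orthogonal outside the event
$E_{k,n}=[t_n-t_{k+1}<2/\gamma(t_k)]$. It follows that
\[
|\scal{\widehat v_n}{f(t_n)}|
\leq b\sum_{k<n}a(t_k)|\Pi_{k,n}|1_{E_{k,n}}.
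\]
Since $\EC{|\Pi_{k,n}|^2}{\FE_{k+1}}=1$ and $\EE e^{-\mu}<1$, the
Cauchy--Schwarz and Markov inequalities give
\[
\sum_{n>k}\EC{|\Pi_{k,n}|1_{E_{k,n}}}{\FE_{k+1}}
\leq\sum_{j\in\NN}\min\bigl\{1,e^{1/\gamma(t_k)}
(\EE e^{-\mu})^{j/2}\bigr\}\leq\frac{C}{\gamma(t_k)}.
\]
We apply optional stopping to \eqref{e:Y}, bound $\chi_{\ell_n}$ by
$\chi_{\ell_k}$ for $k<n$, and exchange the sums. With
\eqref{e:riem}, this yields
\[
\EE Y_\tau\leq C\,\EE\sum_{k<\tau'}\frac{a(t_k)}{\ell_k\gamma(t_k)}
\leq C\delta^4,
\]
which proves \eqref{e:b3}.

\emph{Step 6: Conclusion.}
The differences $(w_n^j-w_n^{j+1})_{j\in\NN}$ are coordinates of
$Tx_n-x_n$. Hence
$\|w_n-\Lambda_\ell w_n\|\leq\ell\|Tx_n-x_n\|$. Since
$\|\Lambda_\ell\|\leq1$,
\[
\|v_\tau\|\leq\ell_\tau\|Tx_\tau-x_\tau\|+2\|w_\tau-v_\tau\|
+\|\Lambda_{\ell_\tau}v_\tau\|.
\]
By \eqref{e:b1}, \eqref{e:b2}, \eqref{e:b3}, and Markov's
inequality, with probability at least $1-C\delta^2$, we have
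$\tau>N$ and $\ell_\tau\|Tx_\tau-x_\tau\|\geq\delta/2$. On that
event $t_\tau\leq(1+b)\tau$, so
$\Phi(t_\tau)\leq\sqrt{1+b}\,\Phi(\tau)$. As
$\ell_\tau\leq2\delta^{-4}/\gamma(t_\tau)$, we obtain
\[
\Phi(\tau)\|Tx_\tau-x_\tau\|^2
\geq\frac{\delta^{10}\Phi(t_\tau)\gamma(t_\tau)^2}{16\sqrt{1+b}}
=\frac{1}{16\sqrt{1+b}\,\delta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:2}\ref{t:2i}--\ref{t:2ii}]
\ref{t:2i}: Set $\lambda_0=0$ and $\lambda_n=\Phi(n)/n$ for
$n\geq1$. Since $t\mapsto\Phi(t)/t$ decreases,
$\sum_{n\in\NN}\lambda_n^2<+\infty$ and
$\sigma\sum_{k=0}^n\lambda_k\geq\sigma\Phi(n)
\geq\sigma\Phi(n+1)/\sqrt2$ for $n\geq1$. Now apply
Theorem~\ref{t:1}\ref{t:1iii}.

\ref{t:2ii}: We may assume that $\Phi(1)=1$. For $j\geq1$, let $T_j$
and $x_{0,j}$ be given by Proposition~\ref{p:1} with
$\delta=8^{-j}$, and identify $\HS$ with the Hilbert direct sum of
the underlying spaces. Set
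\[
T\colon(z_j)_{j\geq1}\mapsto\bigl(2^{-j}T_j(2^jz_j)\bigr)_{j\geq1}
\quad\text{and}\quad x_0=(2^{-j}x_{0,j})_{j\geq1}.
\]
Then $T$ is nonexpansive and $T0=0$. The $j$th component of $x_n$ is
$2^{-j}$ times the $n$th iterate for $T_j$. Hence
$\sup_{n\geq1}\Phi(n)\|Tx_n-x_n\|^2\geq c\,2^j$ with probability at
least $1-C\,64^{-j}$, for every $j$. This supremum is thus infinite
\Pas, and so is the upper limit.
\end{proof}

\subsection{Affine operators}

For $s\in[0,4]$, set $M_n(s)=\prod_{k<n}(1-s\nu_k)$. This is a
nonnegative martingale with mean $1$. By independence and
\eqref{e:sqrt},
\begin{equation}
\label{e:M}
\EE M_n(s)^2\leq e^{\sigma s^2n}\quad\text{and}\quad
\EE\sqrt{M_n(s)}\leq e^{-\sigma s^2n/(8b^2)}.
\end{equation}
The link between mixtures of such martingales and the iterated
logarithm is classical \cite{Robb70}.

\begin{proof}[Proof of Theorem~\ref{t:2}\ref{t:2iii}--\ref{t:2iv}]
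\ref{t:2iii}: After a translation, $T$ is linear. By the dilation
theorem \cite{Nagy53}, the powers of its complexification are
compressions of the powers of a unitary operator. The spectral
theorem then provides a finite measure on the unit circle such that,
for every polynomial $P$, $\|P(T)x_0\|^2$ is at most the integral of
$|P|^2$. Let $\varsigma$ be its image under
$\zeta\mapsto|1-\zeta|^2$. Since
$|1-\mu_k+\mu_k\zeta|^2=1-\nu_k|1-\zeta|^2$ when $|\zeta|=1$,
\begin{equation}
\label{e:spec}
\|Tx_n-x_n\|^2\leq\int_{]0,4]}sM_n(s)\,\varsigma(ds).
\end{equation}
By \eqref{e:sqrt},
$M_n(s)\leq\exp\bigl(-s\sum_{k<n}\nu_k
-s^2\sum_{k<n}\nu_k^2/(4b^2)\bigr)$. The law of the iterated
logarithm and the law of large numbers therefore give constants
$c_1>0$ and $C_1>0$ such that, \Pas, for $n$ large enough,
\[
(\forall s\in[0,4])\quad
M_n(s)\leq\exp\bigl(C_1s\sqrt{n\ln\ln n}-2c_1s^2n\bigr).
\]
Set $r_n=(C_1/c_1)\sqrt{\ln\ln n/n}$. For such $n$ and every
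$s\in[r_n,4]$, we get $M_n(s)\leq e^{-c_1s^2n}$ and hence
$sM_n(s)\leq C/\sqrt n$.

The nonnegative martingale $X_n=\int_{]0,4]}M_n\,d\varsigma$
converges \Pas\ For every $r\in\,]0,4[$, the contribution of $[r,4]$
tends to $0$ \Pas\ by the preceding bound, so Fatou's lemma gives
$\EE\lim X_n\leq\varsigma(]0,r[)$. Letting $r\downarrow0$ shows that
$X_n\to0$ \Pas\ By \eqref{e:spec}, we conclude that
$\|Tx_n-x_n\|^2\leq r_nX_n+\mathrm{O}(1/\sqrt n)=\mathrm{o}(r_n)$
\Pas

\ref{t:2iv}: Let $\delta\in\,]0,1]$ and let $J$ be an integer which
is large in terms of $\delta$. Set $s_i=J^{-3i}$ and
$n_i=J^{6i-3}$. Take the direct sum of $J$ planar rotations with
parameters $s_1,\ldots,s_J$ as in \eqref{e:rot}, and a unit vector
$x_0$ whose $J$ components have equal norms. Then
$\|Tx_n-x_n\|^2=J^{-1}\sum_{i=1}^Js_iM_n(s_i)$.

Since $s_i^2n_i=J^{-3}$, \eqref{e:M} and Chebyshev's inequality show
that $\min_{i\leq J}M_{n_i}(s_i)\geq1/2$ with probability at least
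$1-CJ^{-2}$. Next, the $J$ martingales
$(M_n(s_i)/M_{n_i}(s_i))_{n_i\leq n\leq n_{i+1}}$ are independent,
and each step multiplies them by at most $b^2$. Let $\pi_i$ be the
probability that the $i$th one reaches the level $\delta J$. As
$s_i^2(n_{i+1}-n_i)\geq J^3/2$, optional stopping and \eqref{e:M}
yield
\[
1\leq b^2\delta J\pi_i+\sqrt{J}\,e^{-cJ^3}.
\]
By Doob's inequality and \eqref{e:M}, it reaches that level within
its first $\ln J/(2\sigma s_i^2)$ steps with probability at most
$\delta^{-2}J^{-3/2}$. For $J$ large, it therefore reaches the level
after that many steps with probability at least $c/(\delta J)$.

By independence, with probability at least
$1-e^{-c/\delta}-CJ^{-2}$, there exist $i\leq J$ and
$n\in[J^3,J^{6J+3}]$ such that $M_n(s_i)\geq\delta J/2$ and
$s_i^2\geq\ln J/(2\sigma n)$. Since $\ln\ln n\leq2\ln J$, this $n$
satisfies
\[
\|Tx_n-x_n\|^2\geq\delta s_i/2\geq c\,\delta\sqrt{\ln\ln n/n}.
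\]
Finally, for $j\geq1$, perform this construction with $\delta=1/j$
and with $J\geq j$ so large that, in addition,
$\epsilon_n\leq8^{-j}$ for all $n\geq J^3$. Form the direct sum,
with the $j$th starting point scaled by $2^{-j}$. Then
$\sup_{n\geq3}\epsilon_n^{-1}\sqrt{n/\ln\ln n}\,\|Tx_n-x_n\|^2
\geq c\,2^j/j$ with probability tending to $1$ as $j\to+\infty$. The
claim follows.
\end{proof}

\begin{remark}
The boundedness of the relaxations is used in Lemmas~\ref{l:d}
and~\ref{l:V}, and unbounded critical laws are not covered. We also
leave open the sharp rate for nonlinear operators in a fixed finite
dimension.
\end{remark}

\section{Application to the proximal point algorithm}
\label{sec:4}

Let $A\colon\HS\to2^{\HS}$ be maximally monotone and let
$\gamma\in\,]0,+\infty[$. Denote by
$J_{\gamma A}=(\Id+\gamma A)^{-1}$ the resolvent and by
${}^{\gamma}\!A=(\Id-J_{\gamma A})/\gamma$ the Yosida approximation.
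The randomly relaxed proximal point algorithm of
\cite[Theorem~4.1]{Sadd25} requires at least that
$\sum_{n\in\NN}\EE(\lambda_n(2-\lambda_n))=+\infty$. The next result
applies when every term of this series is zero, for instance to
relaxations drawn uniformly from $[0,3]$.

\begin{corollary}
Suppose that $\zer A\neq\varnothing$ and let $x_0\in\HS$. Let
$(\lambda_n)_{n\in\NN}$ be independent copies of a bounded random
variable $\lambda\geq0$ such that $\EE(\lambda(2-\lambda))=0$ and
$\PP(\lambda\in\{0,2\})<1$. Iterate
\begin{equation}
(\forall n\in\NN)\quad x_{n+1}=x_n+\lambda_n(J_{\gamma A}x_n-x_n).
\end{equation}
Then $(x_n)_{n\in\NN}$ converges weakly \Pas\ to a $(\zer A)$-valued
random variable and, for every $p>1/4$,
$\|{}^{\gamma}\!Ax_n\|=\mathrm{o}((\ln n)^p/n^{1/4})$ \Pas\ If
$\dim\HS=+\infty$, then $A$ and $x_0$ can be chosen so that
$\varlimsup(n/\ln n)^{1/4}\|{}^{\gamma}\!Ax_n\|=+\infty$ \Pas
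\end{corollary}
\begin{proof}
The map $A\mapsto T=2J_{\gamma A}-\Id$ is a bijection from the
maximally monotone operators onto the nonexpansive operators on
$\HS$, and $\Fix T=\zer A$ \cite[Chapter~23]{Livre1}. Moreover,
$\Id-T=2\gamma\,{}^{\gamma}\!A$, and the algorithm is \eqref{e:km}
with the critical relaxations $\mu_n=\lambda_n/2$. Apply
Corollary~\ref{c:1} and Theorem~\ref{t:2}\ref{t:2i}--\ref{t:2ii},
with the functions $\Phi$ used for \eqref{e:rate}.
\end{proof}

\end{document}
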